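# SHAPE-PRESERVING LAU: JACKSON ESTIMATES OF EVERY ORDER FOR SHALLOW LOGMOID NETWORKS ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study one-hidden-layer networks with the Logmoid activation $x\ln(1+\alpha\,\mathrm{sigmoid}(\beta x))$, where $\alpha,\beta>0$. Fix positive integers $k,r,s$. Let $f$ be continuous on $[-1,1]$ with $A\le f^{(k)}\le B$ in the sense of distributions, where $A<B$ and either bound may be infinite. For every large $n$ we construct a network with $n$ neurons that obeys the same bounds exactly and has uniform error at most $C(\omega_r(f,1/n)+n^{-s}\|f\|_\infty)$. Thus monotonicity, convexity of any order, or a Lipschitz constant can be preserved at the order of accuracy known for unconstrained networks. The hidden weights depend on $f$, which is unavoidable when $k\ge4$ and $r,s\ge3$.

## 1 INTRODUCTION

Smooth nonmonotonic activation functions are now common in deep learning. One of them is the Logmoid Activation Unit (LAU) of Anonymous (n.d.),
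$$g(x)=x\ln(1+\alpha\sigma(\beta x)),\qquad \sigma(x)=1/(1+e^{-x}).\tag{1}$$
The main theorem of that paper concerns Logmoid-1, the case $\alpha=\beta=1$. For an operator $G_nf(x)=\sum_{|j|\le n}f(j/n)\Phi(nx-j)$ with a bell-shaped kernel $\Phi$, it states that on $[-1,1]$
$$|f-G_nf|\le \omega_1(f,n^{-a})+\big(8e^{-n^{1-a}/2}+4/e\big)\|f\|_\infty,\qquad 0<a\le1.\tag{2}$$
The right side does not tend to zero. Moreover, $\Phi$ is defined piecewise and is not itself a Logmoid network.

Estimates of this kind come from two types of construction. Averaging with a bell-shaped kernel can respect the shape of the target, but has low order. Constructions with cancellation have arbitrarily high order, but may turn a monotone or convex target into an oscillating network. It is natural to ask whether one network can have both properties with no loss in the order of its width.

In this work we show that it can. Our contributions are the following.

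1. We replace (2) by $C(\omega_r(f,1/n)+n^{-s}\|f\|_\infty)$, for any fixed $r,s$ and all large $n$. The approximant is a Logmoid network with $n$ neurons that preserves given bounds $A<B$ on one derivative of any order.
2. Under the same constraint we obtain the rate $n^{-r}$, $r\ge2$, for piecewise $W^r_1$ functions. We also preserve the nonnegativity of $f',\dots,f^{(k)}$ simultaneously.
3. The results extend to other standard smooth activations and to rational functions.

Section 2 reviews earlier work, and Section 3 records the properties of Logmoid that we need. Section 4 states the theorems, Section 5 compares them with other approximants, and Section 6 concludes. The proofs are in the appendices.

## 2 RELATED WORKS

This section describes the closest results and the ideas we borrow. A function is *$k$-monotone* if $f^{(k)}\ge0$.

**Network operators**– Operators with bell-shaped kernels go back to Cardaliaguet & Euvrard (1992). Acu & Rasa (2026) study shape properties of network operators. The hidden layer of such an operator does not depend on $f$.

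**Unconstrained networks**– Mhaskar (1996) obtained the order $n^{-r}$ on Sobolev classes for smooth activations. Goebbels (2020, Theorem 2.2) gives the estimate
$$\inf_N\|f-N\|_\infty\le C\omega_r(f,1/n)\tag{3}$$
for networks $N$ with $n$ neurons and any smooth nonpolynomial activation. Li et al. (2026) reach the Sobolev order with prescribed, well-distributed hidden weights. These results impose no shape constraint.

**Polynomials and linear spaces**– Networks can imitate polynomials, so they inherit, for example, the order $n^{-r}$ for monotone functions in $W^r_\infty$ (DeVore, 1977). This route does not give a constrained form of (3). For every $k$ there is a $k$-monotone $f$ whose error of approximation by $k$-monotone polynomials is not $O(\omega_r(f,1/n))$ when $r$ is large (Wu & Zhou, 1992; see Kopotun et al., 2011). Constraints on higher derivatives also slow down approximation from every other fixed linear space (Konovalov, 1984; Konovalov & Leviatan, 2003).

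**Free knots and rational functions**– The closest result is that of Kopotun & Shadrin (2003): free-knot splines preserve $k$-monotonicity with no loss of order. It does not transfer directly to networks. The $k$-th derivative of such a spline may vanish on whole intervals, leaving no room for a further error. For rational functions, low-order convex and monotone estimates were proved by Gao et al. (1995) and Bondarenko (2005).

**Methods**– We borrow three ideas. Treating separately the intervals where the constraint is nearly active comes from DeVore (1977). Replacing a derivative by an extremal function with the same moments is classical (Karlin & Studden, 1966) and is used by Kopotun & Shadrin. Giving each term of a multiscale expansion its own budget of kernels follows Hangelbroek & Ron (2010). Our main new step creates a quantified distance from the constraint on an adaptive mesh, and shows that respecting this distance costs only $O(n)$ neurons in total.

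## 3 LOGMOID ACTIVATION FUNCTION FAMILY

Fix $\alpha,\beta>0$ in (1). The networks with at most $n$ neurons form the set
$$\Sigma_n=\Big\{\sum_{j=1}^n c_j\,g(a_jx+b_j):\ a_j,b_j,c_j\in\mathbb R\Big\}.$$
Write $I=[-1,1]$. Let $\|\cdot\|_J$ be the uniform norm on $J$, with $\|\cdot\|=\|\cdot\|_I$, and let $\Pi_j$ be the polynomials of degree at most $j$. We use only two properties of the smooth function $g$.

**(P1)** *Some network $\psi$ is a Schwartz function with $\int\psi\ne0$.* Indeed, $g''$ and its derivatives decay exponentially, and $\int g''=\ln(1+\alpha)$. So we may take the second difference used by Anonymous (n.d.),
$$\psi(x)=g(x+1)-2g(x)+g(x-1).$$

**(P2)** *Every element of $\Pi_k$ is a limit in $C^k(I)$ of networks whose width depends only on $k$.* This is standard. Choose $b$ with $g^{(j)}(b)\ne0$. The $j$-th difference quotients of $g(ax+b)$ in $a$, at $a=0$, converge to $g^{(j)}(b)x^j$ with all derivatives.

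## 4 SHAPE-PRESERVING APPROXIMATIONS BY LOGMOID

We first approximate smooth bumps and then state the main theorems.

**Bell-shaped functions**—The following standard consequence of (P1) is proved in Appendix A. A network with no neurons is the zero function.

**Lemma 1** *Let $\Theta\subset C_c^\infty(-1,1)$ be a finite-dimensional space, and let $k\ge1$ and $\delta>0$. There is a constant $C$ such that, for all $\theta\in\Theta$ and $\tau>0$, some network $N$ with at most $C(\|\theta\|/\tau)^\delta$ neurons satisfies*
$$|(\theta-N)^{(j)}(x)|\le\tau(1+|x|)^{-k-3}\qquad(x\in\mathbb R,\ 0\le j\le k).$$

**Approximation errors**—Let $\omega_r(f,t)$ be the usual $r$-th modulus of smoothness in $C(I)$. For $-\infty\le A<B\le\infty$, let $\Delta^k[A,B]$ be the set of $f\in C(I)$ with $A\le f^{(k)}\le B$ as distributions on $(-1,1)$. For instance, $\Delta^1[0,\infty]$, $\Delta^2[0,\infty]$ and $\Delta^1[-L,L]$ consist of the nondecreasing, convex and $L$-Lipschitz functions. The class $\Delta^k[-\infty,\infty]$ is all of $C(I)$.

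**Theorem 1** *Let $k,r,s$ be positive integers. There are $C$ and $n_0$, depending only on $k,r,s,\alpha,\beta$, with the following property. For all $n\ge n_0$, $A<B$ and $f\in\Delta^k[A,B]$, there is $N\in\Sigma_n$ with $A\le N^{(k)}\le B$ on $I$ and*
$$\|f-N\|\le C\big(\omega_r(f,1/n)+n^{-s}\|f\|\big).\tag{4}$$
*If $A\le0\le B$, we may also require $\min f\le N\le\max f$ on $I$.*

Since $\omega_r(f,1)\le n^r\omega_r(f,1/n)$, the choice $s=r$ gives the error $O(\omega_r(f,1/n))$ for each $f\notin\Pi_{r-1}$. This is the order of (3).

Theorem 1 follows from a stronger statement. Define
$$\mathcal K_r(f,n)=\inf_{F_0}\big\{\|f-F_0\|+n^{-r}\|F_0^{(r)}\|_{L^1}\big\}.$$
Here $F_0$ belongs to $W^r_1$ on each piece of some partition of $I$ into intervals of length at least $n^{-1/2}$. The derivative is taken piecewise, and jumps are not counted.

**Theorem 2** *Let $k,s\ge1$ and $r\ge2$ be integers. There is $C=C(k,r,s,\alpha,\beta)$ such that, for all $n\ge2$, $A<B$ and $f\in\Delta^k[A,B]$, some network $N$ with at most $Cn$ neurons satisfies $A\le N^{(k)}\le B$ on $I$ and*
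$$\|f-N\|\le C\big(\mathcal K_r(f,n)+n^{-s}\|f\|\big).$$

The proof is in Appendix B. In particular, the constrained error is $O(n^{-r})$ if $f$ is in $W^r_1$ on each of finitely many pieces. The freedom to use pieces also lets us keep several constraints together.

**Corollary 1** *Let $f\in C(I)$ satisfy $f^{(j)}\ge0$ as distributions for $1\le j\le k$. With $C$ and $n_0$ depending on the same parameters as in Theorem 1, estimate (4) holds for $n\ge n_0$ with some $N\in\Sigma_n$ such that $N^{(j)}\ge0$ on $I$ for $1\le j\le k$.*

Theorem 1 and Corollary 1 are derived in Appendix C.

## 5 COMPARISONS WITH OTHER APPROXIMANTS

The two propositions of this section are proved in Appendix C.

**Fixed hidden layers**—An operator with a fixed hidden layer takes its values in a fixed linear space. The following obstruction is essentially due to Konovalov & Leviatan (2003). Put $f_t(x)=(x-t)_+^{k-1}/(k-1)!$.

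**Proposition 1** *Let $k\ge2$, and let $V\subset C^k(I)$ be a space of dimension at most $n$. There is $t\in[-\frac12,\frac12]$ such that every $k$-monotone $N\in V$ satisfies $\|f_t-N\|\ge c_kn^{-2}$, where $c_k>0$.*

If $k\ge4$ and $r,s\ge3$, the right side of (4) is $O(n^{-3})$ for all these $f_t$. Hence no fixed hidden layer, and no quasi-interpolation operator with $O(n)$ terms, can satisfy Theorem 1 in this range. Theorem 2 approximates the same functions with error $O(n^{-s})$ for every $s$, uniformly in $t$.

**Other activations**—The argument is not special to Logmoid.

**Proposition 2** *Theorems 1 and 2 and Corollary 1 hold for Sigmoid, Tanh, Softplus, Swish and GELU. They also hold for rational functions without real poles, with the degree in place of the number of neurons.*

## 6 CONCLUSIONS

On an interval, shallow Logmoid networks satisfy Jackson estimates of every order, up to a remainder $n^{-s}\|f\|$, while exactly preserving bounds on a derivative of any order. Unlike $G_n$, our construction is nonlinear and uses more than equispaced samples. We do not track constants, and we claim no lower bound for networks with free weights. Preserving two-sided bounds on several derivatives at once is left open.

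## APPENDIX A: PROOF OF LEMMA 1

Normalize $\|\theta\|=1$. Each derivative of $\theta$ is then bounded uniformly, so $N=0$ works when $\tau$ exceeds a constant. Assume that it does not, and fix an integer $L\ge2/\delta$.

Since $\int\psi\neq0$, the map $p\mapsto\int p(\cdot+y)\psi(y)\,dy$ is an automorphism of $\Pi_{L-1}$. Hence some combination $\Psi$ of $\psi(\cdot-i)$, $0\le i<L$, satisfies $\int p\Psi=p(0)$ for all $p\in\Pi_{L-1}$. For an integer $m\ge1$ put $\Psi_m(x)=m\Psi(mx)$ and
$$N(x)=m^{-2}\sum_{i\in\mathbb Z}\theta(i/m^2)\,\Psi_m(x-i/m^2).$$
This network has at most $Cm^2$ neurons. For $j\le k$, Taylor's formula gives
$$|(\theta*\Psi_m-\theta)^{(j)}(x)|\le Cm^{-L}\int_{|y|\ge|x|-1}|y|^L|\Psi(y)|\,dy\le Cm^{-L}(1+|x|)^{-k-3}.$$

Next, $N^{(j)}(x)$ is a Riemann sum, with step $m^{-2}$, of $\varphi(y)=\theta(y)\Psi_m^{(j)}(x-y)$. Put $L'=L+k+1$. By Poisson summation,
$$|(N-\theta*\Psi_m)^{(j)}(x)|\le Cm^{-2L'}\|\varphi^{(L')}\|_{L^1}\le Cm^{-L'+k+1}(1+|x|)^{-k-3}.$$
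Taking $m=\lceil(2C/\tau)^{1/L}\rceil$ finishes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 2

We move $f^{(k)}$ away from $A$ and $B$, replace the result by a spline, and approximate the spline by a network.

Positive constants $c,C$ depend only on $k,r,s$, except that the final neuron count also depends on $g$. The interval $aJ$ is the concentric dilate of $J$. Inequalities between measurable functions hold almost everywhere. We freely use Markov's inequality, the equivalence of norms on polynomials of bounded degree, and
$$\Big|\int\varphi\,y^{(k)}\Big|\le\|\varphi^{(k)}\|_{L^1}\|y\|_{\operatorname{supp}\varphi}\qquad(\varphi\in C^k_c).\tag{5}$$

### B.1 Reduction

The case $f=0$ is trivial, so assume $\|f\|=1$. Put $\varepsilon=\mathcal K_r(f,n)+n^{-s}\le2$ and choose $F_0$ with
$$\|f-F_0\|\le\varepsilon,\qquad\|F_0^{(r)}\|_{L^1}\le\varepsilon n^r.\tag{6}$$
The partition of $F_0$ has at most $C\sqrt n$ *breakpoints*, counting $\pm1$. On each piece, $|F_0'|\le C(\sqrt n\|F_0\|+\|F_0^{(r)}\|_{L^1})\le Cn^r$. With $\rho=n^{-r-s}$ we get $\omega_1(f,2\rho)\le4\varepsilon+C\rho n^r\le C\varepsilon$.

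Fix a probability density $\kappa\in C_c^\infty(-1,1)$ and replace $f$ by
$$(1-\rho)^{-k}\int f((1-\rho)x+\rho y)\,\kappa(y)\,dy.$$
This changes $f$ by at most $C\varepsilon$. The new $f$ is smooth, and $u=f^{(k)}$ satisfies $A\le u\le B$ and $|u|\le n^C$. Enlarge $\varepsilon$ by a constant factor to keep (6). Shrinking $[A,B]$, we may assume that $A<B$ and $|A|,|B|\le n^C$.

Suppose $B-A\le M_2\varepsilon$, where the constant $M_2$ is fixed in B.3. Then $f$ is within $C\varepsilon$ of a polynomial whose $k$-th derivative is $(A+B)/2$, and (P2) finishes the proof.

So assume $B-A>M_2\varepsilon$. Extend $u$ by $(A+B)/2$ outside $I$, and extend $f$ by integration. Then $|f|\le n^C$ on $[-10,10]$.

### B.2 The depth of an interval

Put $d(y)=\min\{y-A,B-y\}$ for $y\in\mathbb R$. This function is concave and 1-Lipschitz. Call a measurable function *admissible* if its values lie in $[A,B]$.

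For a polynomial $p$, let $b_p=A$ where $p>0$ and $b_p=B$ elsewhere. For admissible $v$ we have $p(v-b_p)=|p||v-b_p|$. Define the *depth*
$$\gamma(v,J)=|J|^{k-1}\min\Big\{\int_Jp\,(v-b_p):\ p\in\Pi_{k-1},\ \|p\|_J=1\Big\}.$$
Also put $D^{-k}\varphi(x)=\int(x-t)_+^{k-1}\varphi(t)\,dt/(k-1)!$. If $\varphi$ is supported in $J$ and orthogonal to $\Pi_{k-1}$, then $D^{-k}\varphi$ is supported in $J$.

**Lemma 2** *Let $v$ be admissible on $J$.*

*(a) We have $\gamma(v,J)\le|J|^k(B-A)/2$, and $\gamma(v,J')\le C\gamma(v,J)$ for $J'\subset J$.*

*(b) If $\tilde v$ is admissible and $\tilde v-v\perp\Pi_{k-1}$ on $J$, then $|D^{-k}((\tilde v-v)1_J)|\le C\gamma(v,J)$.*

*(c) Some such $\tilde v$ satisfies $d(\tilde v)\ge\gamma(v,J)|J|^{-k}$ on $J$.*

*(d) If $d(v)\ge\mu\ge0$ on $J$, there is a step function $b$ with values in $\{A+\mu,B-\mu\}$ and at most $3k+1$ jumps such that $b-v\perp\Pi_{3k}$ on $J$.*

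*Proof.* Rescale to $J=[0,1]$ and write $\gamma=\gamma(v,J)$.

(a) For the first bound, test with $p=\pm1$. For the second, use $\|p\|_J\le C|J'|^{1-k}\|p\|_{J'}$.

(b) Let $p$ attain the minimum. Then
$$\int|p||\tilde v-v|\le\int p(\tilde v-b_p)+\int p(v-b_p)=2\gamma.$$
Let $z_1,\dots,z_q$ be the complex zeros of $p$, so $q\le k-1$. Let $t_i$ be the point of $J$ nearest to $z_i$. For $t\in J$ we have $|t-t_i|\le\min\{1,|t-z_i|\}$ and $\|\cdot-z_i\|_J\le1+|t-z_i|$. Thus $|t-t_i|\,\|\cdot-z_i\|_J\le2|t-z_i|$, and therefore $\prod_i|t-t_i|\le2^q|p(t)|$.

For $x\in J$, the function $t\mapsto(x-t)_+^{k-1}$ is bounded in $W^q_\infty(J)$. It therefore differs from its Hermite interpolant at $t_1,\dots,t_q$ by at most $C|p(t)|$, where the interpolant is zero if $q=0$. The interpolant is orthogonal to $\tilde v-v$, and (b) follows.

(c) The moments of orders $0,\dots,k-1$ of functions with values in $[A+\gamma,B-\gamma]$ form a nonempty compact convex set. Suppose the moment vector of $v$ lies outside it. Separation gives $p\in\Pi_{k-1}$ with $\|p\|_J=1$ and $\int pv<\int pb_p+\gamma\int|p|$. This contradicts the definition of $\gamma$.

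(d) Among functions $b$ with values in $[A+\mu,B-\mu]$ and $b-v\perp\Pi_{3k}$, maximize $\int t^{3k+1}b$. The moment vector of the maximizer, up to order $3k+1$, lies on the boundary of the corresponding compact convex set. So there is a nonzero $p\in\Pi_{3k+1}$ such that $b$ maximizes $\int pb$ over all functions with values in $[A+\mu,B-\mu]$. Hence $b=B-\mu$ where $p>0$, and $b=A+\mu$ where $p<0$. ∎

**Lemma 3** *Let $F,\tilde F\in W^k_\infty(2J)$ have admissible $k$-th derivatives, and let $P\in\Pi_{r-1}$.*

*(a) $\gamma(\tilde F^{(k)},J)\le C\big(\gamma(F^{(k)},2J)+\|F-\tilde F\|_{2J}\big)$.*

*(b) $\gamma(F^{(k)},J)\le C\big(\|F-P\|_{2J}+|J|^k\max_{2J}d(P^{(k)})_+\big)$.*

*(c) For some $Z\in\{A,B\}$,*
$$|J|^k\|P^{(k)}-Z\|_{2J}+|J|^{k-1}\int_J|F^{(k)}-Z|\le C\big(\gamma(F^{(k)},2J)+\|F-P\|_{2J}\big).$$

*Proof.* Rescale to $|J|=1$. Take a smooth $\chi$ with $1_J\le\chi\le1_{2J}$, and let $p$ attain the minimum in $\gamma(F^{(k)},2J)$.

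(a) We have $\|p\|_J\ge c$ and
$$\int_Jp(\tilde F^{(k)}-b_p)\le\int\chi p(F^{(k)}-b_p)+\int\chi p\,(\tilde F-F)^{(k)}.$$
Apply (5) to the last term.

(b) If $P^{(k)}$ takes the value $(A+B)/2$ on $2J$, use Lemma 2(a). Otherwise we may assume by symmetry that $d(P^{(k)})=P^{(k)}-A$ on $2J$. Testing with the constant $1$ gives $\gamma(F^{(k)},J)\le\int\chi(F^{(k)}-A)$. Now replace $F$ by $P$ using (5).

(c) We have $|p|\ge1/2$ on an interval $J_0\subset2J$ of length at least $c$. Let $Z$ be the value of $b_p$ there. Then $\int_{J_0}|F^{(k)}-Z|\le2\gamma(F^{(k)},2J)$. Let $\chi_0$ be a fixed nonnegative bump rescaled to $J_0$, and put $q=P^{(k)}-Z$. By (5),
$$c\|q\|_{2J}^2\le\int\chi_0q^2\le C\|q\|_{2J}\big(\gamma(F^{(k)},2J)+\|F-P\|_{2J}\big).$$
This bounds the first term. Since $F^{(k)}-Z$ has constant sign, the second is at most $|\int\chi(F^{(k)}-Z)|\le C(\|q\|_{2J}+\|F-P\|_{2J})$. ∎

### B.3 The mesh

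We classify the compact intervals $J$ that meet $I$.

- $J$ is *regular* if $2J$ contains no breakpoint and $|2J|^{r-1}\int_{2J}|F_0^{(r)}|\le\varepsilon$. In that case let $P_J\in\Pi_{r-1}$ be the Taylor polynomial of $F_0$ at the center of $J$, so that $\|f-P_J\|_{2J}\le2\varepsilon$.
- $J$ is *safe* if it is regular and $d(P_J^{(k)})\ge M\varepsilon|J|^{-k}$ on $2J$.
- $J$ is *flat* if $\gamma(u,J)\le M_1\varepsilon$.
- $J$ is *bad* if it is neither safe nor flat.

Take $M=40^k(C_0+1)$, where $C_0$ is the constant of B.5, which depends only on $k$. By Lemma 3(b), we can then fix $M_1\ge1$ so that each regular bad interval satisfies
$$\min_{2J}d(P_J^{(k)})<M\varepsilon|J|^{-k},\qquad\max_{2J}d(P_J^{(k)})\ge2^k(M+3)\varepsilon|J|^{-k}.\tag{7}$$
Since $\gamma(u,[1,2])\ge c(B-A)$, we can fix $M_2$ so that $[1,2]$ is bad. By Lemma 2(a), bad intervals have length at least $n^{-C}$.

Define
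$$H(x)=\inf\{|J|+\operatorname{dist}(x,J):\ J\text{ bad}\},\qquad W(t)=\max\{nt,1/(nt)\}.$$
The function $H$ is 1-Lipschitz and at least $n^{-C}$, and $H\le3$ on $I$. For each $a>0$, the sum of $W(t)^{-a}$ over dyadic $t$ is bounded independently of $n$. Finally, put
$$E(y,t)=\varepsilon+\min_{P\in\Pi_{r-1}}\|f-P\|_{[y-5t,y+5t]},\qquad\Lambda(y,t)=W(t)E(y,t)/\varepsilon\ge1.$$

The next lemma shows that the places requiring high relative accuracy are rare.

**Lemma 4** *There is $\delta_0=\delta_0(k,r,s)>0$ with the following property. If $0<t\le1$ and $Y\subset[-1,1+3t]$ is a $t$-separated set on which $H\le1000t$, then*
$$\sum_{y\in Y}\Lambda(y,t)^{\delta_0}\le Cn\,W(t)^{-\delta_0}.$$

*Proof.* We may assume $Y\ne\emptyset$, so that $W(t)\le n^C$. We first show that
$$\#Y\le CnW(t)^{-c}.\tag{8}$$
For $t\ge1/n$ this follows from $\#Y\le6/t$.

Let $t<1/n$. Each $y\in Y$ has a bad interval $J$ with $|J|+\operatorname{dist}(y,J)\le1001t$. After passing to a fixed proportion of $Y$, the doubles of these intervals are disjoint. We count those with $t'\le|J|<2t'$, where $t'$ is dyadic.

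At most $C\sqrt n$ of the doubles contain a breakpoint. By (6), at most $Cn(nt')^{r-1}$ of the other intervals are irregular. If $r\le k$, none of the intervals is regular, because $P_J^{(k)}=0$ contradicts (7).

Suppose $\nu=r-k\ge1$, and put $G=F_0^{(k)}$ and $\zeta=\varepsilon(t')^{-k}$. For regular $J$ we have $\|G-P_J^{(k)}\|_{2J}\le\zeta$. By (7), $d(G)$ takes on $2J$ a value below $(M+1)\zeta$ and a value at least $(M+2)\zeta$. Hence there is
$$z\in\{A+(M+1)\zeta,\ B-(M+1)\zeta\}$$
such that $G-z$ has a zero in $2J$ and $\|G-z\|_{2J}\ge\zeta$.

Fix $z$. Within each piece of $F_0$, arrange the corresponding doubles in groups of $\nu$ consecutive ones. At most $C\sqrt n$ are left over in total. On the convex hull $U$ of a group, $G-z$ has $\nu$ zeros, so Rolle's theorem gives
$$\zeta\le|U|^{\nu-1}\int_U|F_0^{(r)}|.$$
The hulls are disjoint. Taking $\nu$-th roots and summing with Hölder's inequality, we find that the number of groups is at most $C(\varepsilon n^r/\zeta)^{1/\nu}=Cn(nt')^{k/\nu}$.

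Summing over $n^{-C}\le t'\le1001t$ gives $\#Y\le C(\sqrt n\log n+n(nt)^{1/r})$. Since $W(t)\le n^C$, this proves (8).

Now consider the intervals $[y-5t,y+5t]$, which have bounded overlap. At most $C\sqrt n$ of them contain a breakpoint, and for those $\Lambda\le n^C$. Over the others, Taylor's formula and (6) give
$$\sum\Lambda\le CW(t)\,(\#Y+n^rt^{r-1})\le CnW(t)^r.$$
By Hölder's inequality and (8),
$$\sum_{y\in Y}\Lambda(y,t)^{\delta_0}\le Cn^{1/2+C\delta_0}+CnW(t)^{-c(1-\delta_0)+r\delta_0}.$$
For small $\delta_0$ both terms have the required bound. ∎

Define nodes $x_i$, $i\in\mathbb Z$, by $x_0=-1$ and $x_{i+1}=x_i+h_i$, where $h_i=H(x_i)/100$. This also determines the nodes with $i<0$, since $x\mapsto x+H(x)/100$ is a bijection. We have $0.99\le h_{i+1}/h_i\le1.01$.

Let $\ell$ be the first index with $x_\ell\ge1$. From now on $0\le i\le\ell$. Choose dyadic $t_i$ with $t_i\le h_i<2t_i$. Put $E_i=E(x_i,t_i)$ and $\Lambda_i=\Lambda(x_i,t_i)$, and let $\pi_i$ attain the minimum in $E_i$. Grouping the nodes by $t_i$ and applying Lemma 4 gives
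$$\sum_i\Lambda_i^{\delta_0}\le Cn.\tag{9}$$
The interval $J_i=[x_i-20h_i,x_i+20h_i]$ meets $I$ and is shorter than $H(x_i)$. It is therefore safe or flat.

### B.4 Moving away from the constraint

Put $\mu(t)=\varepsilon t^{-k}/W(t)$. This function is nonincreasing, and $\mu(Xt)\ge X^{-k-1}\mu(t)$ for $X\ge1$.

The interval $U_i=[x_i-200h_i,x_i+200h_i]$ contains a bad interval. By Lemma 2(a), $\gamma_i:=\gamma(u,U_i)\ge c\varepsilon$. Take $\tilde u_i$ from Lemma 2(c), applied to $u$ on $U_i$, and define
$$\lambda_i=\frac{c_1\varepsilon}{\gamma_iW(h_i)},\qquad f_1=f+\sum_i\lambda_iD^{-k}\big((\tilde u_i-u)1_{U_i}\big).$$

The intervals $U_i$ with a common value of $t_i$ have bounded overlap. Hence $\sum_iW(h_i)^{-1}1_{U_i}\le C$. For a small constant $c_1\le1$ it follows that $\sum_i\lambda_i1_{U_i}\le1$ and, by Lemma 2(b), that $|f_1-f|\le\varepsilon$.

Thus $u_1=f_1^{(k)}$ is pointwise a convex combination of $u$ and the $\tilde u_i$, and is admissible. By concavity of $d$,
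$$d(u_1)\ge\lambda_i\gamma_i|U_i|^{-k}=c_1400^{-k}\mu(h_i)=:\mu_i\qquad\text{on }U_i.\tag{10}$$

### B.5 Replacing the function by a spline

Let $\vartheta$ be the polynomial with $\vartheta(0)=0$, $\vartheta(1)=1$ and $\vartheta'$ proportional to $t^k(1-t)^k$. Define $\chi_i$ to be $\vartheta((x-x_{i-1})/h_{i-1})$ on $[x_{i-1},x_i]$, to be $1-\vartheta((x-x_i)/h_i)$ on $[x_i,x_{i+1}]$, and to be zero elsewhere. Then $\chi_i\in C^k$ has support $S_i=[x_{i-1},x_{i+1}]$, and $\sum_i\chi_i=1$ on $I$.

We construct on $S_i$ a continuous piecewise polynomial $v_i$, of bounded degree and with at most $C$ pieces, such that
$$\chi_i(v_i-u_1)\perp\Pi_{k-1},\qquad|D^{-k}(\chi_i(v_i-u_1))|\le C\varepsilon,\qquad d(v_i)\ge\mu_i/2,\tag{11}$$
$$\|v_i-\pi_i^{(k)}\|_{S_i}+h_i\|(v_i-\pi_i^{(k)})'\|_{S_i}\le C\varepsilon\Lambda_i^3h_i^{-k}.\tag{12}$$
In both cases below, $v_i=v_i^0+q_i$, where $q_i\in\Pi_{k-1}$ is determined by the orthogonality in (11). Testing that condition with $q_i$ gives
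$$ch_i\|q_i\|_{S_i}^2\le\Big|\int\chi_iq_i(v_i^0-u_1)\Big|.\tag{13}$$

*Case 1: $J_i$ is safe.* Take $v_i^0=P_{J_i}^{(k)}$ and put $y=f_1-P_{J_i}$, so that $\|y\|_{S_i}\le3\varepsilon$. By (5) and (13), $\|q_i\|_{S_i}\le C_0\varepsilon h_i^{-k}$, where $C_0$ depends only on $k$. The choice of $M$ gives $d(v_i)\ge\varepsilon h_i^{-k}\ge\mu_i$.

The middle bound in (11) follows from the bound on $q_i$ and the identity
$$D^{-k}(\chi_iy^{(k)})=\sum_{j=0}^k(-1)^j\binom kjD^{-j}(\chi_i^{(j)}y),$$
where $D^0$ is the identity operator. Each term on the right is $O(\varepsilon)$ on $S_i$. Finally, (12) follows from $\|P_{J_i}-\pi_i\|_{S_i}\le2E_i$.

*Case 2: $J_i$ is flat and not safe.* Since $4S_i\subset J_i$, Lemmas 2(a) and 3(a) give $\gamma(u_1,2S_i)\le C\varepsilon$. By Lemma 3(c), there is $Z\in\{A,B\}$ with
$$h_i^k\|\pi_i^{(k)}-Z\|_{S_i}+h_i^{k-1}\int_{S_i}|u_1-Z|\le CE_i.\tag{14}$$
Let $Z'=A+\mu_i$ if $Z=A$, and $Z'=B-\mu_i$ otherwise.

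By (10), we may apply Lemma 2(d) to $u_1$ with $\mu=\mu_i$ on each of the two cells of $S_i$. Extend the resulting step function $b$ by $Z'$ outside $S_i$. On each cell $\chi_i$ has degree $2k+1$, so $\chi_i(b-u_1)\perp\Pi_{k-1}$. Since $b-Z'$ has constant sign, (14) gives
$$\|b-Z'\|_{L^1(\mathbb R)}\le CE_ih_i^{1-k}.$$

Put $v_i^0=b*\kappa_i$, where $\kappa_i(x)=\rho_i^{-1}(1-|x|/\rho_i)_+$ and $\rho_i=c'h_i/\Lambda_i$. This function is piecewise quadratic with at most $C$ pieces, and $d(v_i^0)\ge\mu_i$. The function $\chi_iq_i$ has Lipschitz constant at most $C\|q_i\|_{S_i}/h_i$, and
$$\int\chi_iq_i(v_i^0-u_1)=\int\big((\chi_iq_i)*\kappa_i-\chi_iq_i\big)(b-Z').$$
So (13) gives $\|q_i\|_{S_i}\le C(\rho_i/h_i)E_ih_i^{-k}\le\mu_i/2$ when the constant $c'$ is small. Hence $d(v_i)\ge\mu_i/2$.

The function $u_1+\chi_i(v_i-u_1)$ is admissible, and $\gamma(u_1,S_i)\le C\varepsilon$. Lemma 2(b) therefore gives the middle bound in (11). Finally, (12) follows from (14) and
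$$|(v_i^0-Z')^{(j)}|\le C\rho_i^{-1-j}E_ih_i^{1-k}\qquad(j=0,1).$$

Now define
$$F=f_1+\sum_iD^{-k}(\chi_i(v_i-u_1)).$$
The summands are supported in the intervals $S_i$, and $F^{(k)}=\sum_i\chi_iv_i$ on $I$. By (11) and the concavity of $d$,
$$\|f-F\|\le C\varepsilon,\qquad d(F^{(k)}(x))\ge c\,\mu(H(x))\quad(x\in I).\tag{15}$$
On $I$, the derivative $F^{(k)}$ is Lipschitz. Also, $F$ is piecewise polynomial with at most $C$ knots in each $S_i$, and its degree is at most a constant $R\ge\max\{k,r\}$.

On a common cell, $|\pi_i-\pi_{i\pm1}|\le E_i+E_{i\pm1}$. Writing $\bar\Lambda_i=\max_{|j-i|\le1}\Lambda_j$, we obtain from (12)
$$|(F-\pi_i)^{(k+1)}|\le C\varepsilon\bar\Lambda_i^3h_i^{-k-1}\qquad\text{on }S_i\cap I.\tag{16}$$

### B.6 Building the network

*Expansion.* Fix $\eta\in C_c^\infty(-1,1)$ with $\sum_j\eta(x-j)=1$. For dyadic $t\le1$ and $y\in t\mathbb Z\cap I$, put
$$\eta_{t,y}(x)=\eta((x-y)/t),\qquad Q_{t,y}=[y-2t,y+2t]\cap I.$$
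Let $p_{t,y}\in\Pi_R$ be the best uniform approximant to $F$ on $Q_{t,y}$, and let $a_{t,y}$ be its error. Put $T_t=\sum_y\eta_{t,y}p_{t,y}$.

Since $F^{(k)}$ is Lipschitz, comparison with a Taylor polynomial gives $(F-p_{t,y})^{(j)}=O(t^{k+1-j})$ on $Q_{t,y}$ for $j\le k$. Thus $T_t\to F$ in $C^k(I)$ as $t\to0$. On $I$,
$$T_{t/2}-T_t=\sum_y\sum_{|y'-y|\le t}\eta_{t,y}\,\eta_{t/2,y'}\,(p_{t/2,y'}-p_{t,y}).$$
Here $Q_{t/2,y'}\subset Q_{t,y}$, so each polynomial difference is at most $2a_{t,y}$ on $Q_{t/2,y'}$.

Absorbing $T_1$ into the terms with $t=1$, we get
$$F(x)=\sum_{t}\sum_y\theta_{t,y}((x-y)/t)\qquad\text{in }C^k(I).$$
All $\theta_{t,y}$ lie in one fixed finite-dimensional space $\Theta\subset C_c^\infty(-1,1)$. They satisfy $\|\theta_{t,y}\|\le Ca_{t,y}$ for $t<1$, and $\|\theta_{1,y}\|\le C$.

Apply Lemma 1 to $\theta_{t,y}$ with $\delta=\min\{\delta_0/5,1/(s+2)\}$ and
$$\tau_{t,y}=c_2\,t^k\,\mu(\max\{t,H(y)\})\,W(t)^{-1/2},$$
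where $c_2$ is a small constant. Call the resulting network $N_{t,y}$, and put $N(x)=\sum_{t,y}N_{t,y}((x-y)/t)$.

*Width.* We bound $\sum(\|\theta_{t,y}\|/\tau_{t,y})^\delta$. The three terms with $t=1$ contribute at most $Cn^{(s+2)\delta}\le Cn$.

Consider the terms with $H(y)/1000\le t<1$. For these, $a_{t,y}\le CE(y,t)$ by (15), and $\tau_{t,y}\ge c\varepsilon W(t)^{-3/2}$. So $a_{t,y}/\tau_{t,y}\le C\Lambda(y,t)^2$. By Lemma 4, these terms contribute at most $Cn\sum_tW(t)^{-\delta_0}\le Cn$.

Finally, let $t<H(y)/1000$, and let $x_i$ be a node nearest to $y$. Then $Q_{t,y}\subset S_i$, $t<h_i$ and $H(y)\le101h_i$. From (16) and $W(t)\le(h_i/t)W(h_i)$ we get
$$a_{t,y}\le C\varepsilon\bar\Lambda_i^3(t/h_i)^{k+1},\qquad\tau_{t,y}\ge c\varepsilon\bar\Lambda_i^{-2}(t/h_i)^{k+1/2}.$$
Moreover, $a_{t,y}=0$ unless $Q_{t,y}$ contains a knot of $F$. For given $i$ and $t$, this leaves at most $C$ values of $y$. By (9), these terms contribute at most
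$$C\sum_i\sum_{t<h_i}\big(\bar\Lambda_i^5(t/h_i)^{1/2}\big)^\delta\le C\sum_i\bar\Lambda_i^{\delta_0}\le Cn.$$
Thus $N$ has at most $Cn$ neurons. In particular, only finitely many $N_{t,y}$ are nonzero.

*Error and shape.* Fix $x\in I$ and write $X=1+|x-y|/t$. Then $\sum_{t,y}W(t)^{-1/2}X^{-2}\le C$. Since $\tau_{t,y}\le c_2\varepsilon W(t)^{-1/2}$, we obtain $|F(x)-N(x)|\le C\varepsilon$.

Next, $H(x)\le X\max\{t,H(y)\}$, so $\mu(\max\{t,H(y)\})\le X^{k+1}\mu(H(x))$. Consequently
$$|(F-N)^{(k)}(x)|\le\sum_{t,y}\tau_{t,y}t^{-k}X^{-k-3}\le c_2\,\mu(H(x))\sum_{t,y}W(t)^{-1/2}X^{-2}.$$
For small $c_2$, (15) shows that this is at most $d(F^{(k)}(x))$. Therefore $A\le N^{(k)}\le B$ on $I$, and $\|f-N\|\le C\varepsilon$. ∎

## APPENDIX C: REMAINING PROOFS

**Proof of Theorem 1.** Since $\omega_2\le2\omega_1$, we may assume $r\ge2$. By DeVore & Lorentz (1993, Chapter 6, Theorem 2.4), there is $F_0\in W^r_\infty(I)$ with
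$$\|f-F_0\|+n^{-r}\|F_0^{(r)}\|_{L^\infty}\le C\omega_r(f,1/n).\tag{17}$$
Apply Theorem 2 with $\lfloor cn\rfloor$ in place of $n$, where $c$ is small. This gives (4) with $N\in\Sigma_{n-1}$.

For the last assertion, write the range of $f$ as $[z-\varrho,z+\varrho]$ and put $\xi=\|f-N\|$. If $\xi>0$, replace $N$ by $z+\frac{\varrho}{\varrho+\xi}(N-z)$. This changes $N$ by at most $\xi$ and gives the required range. It adds one constant neuron, and it keeps $N^{(k)}\in[A,B]$ because $0\in[A,B]$. ∎

**Proof of Corollary 1.** For $1\le j<k$, the function $f^{(j)}$ is nonnegative and nondecreasing, so it has a finite limit at $-1$. Put
$$T(x)=\sum_{j<k}f^{(j)}(-1+)\,(x+1)^j/j!.$$
Since $T(1)\le f(1)$, the coefficients of $T$ are $O(\|f\|)$. Extending $f$ by $T$ on $[-3,-1]$ gives a $k$-monotone function on $[-3,1]$.

Rescale this interval to $I$ and apply Theorem 2, taking $F_0=T$ on one half and (17) on the other. We obtain a $k$-monotone network $N$ on $[-3,1]$ with at most $n/2$ neurons. Its error $\xi$ is bounded by the right side of (4).

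The function $y=N-T$ satisfies $y^{(k)}\ge0$ on $[-3,1]$ and $|y|\le\xi$ on $[-3,-1]$. By (5), $\int_{-5/2}^{-3/2}y^{(k)}\le C\xi$. Hence the Taylor polynomial of $y$ at $-2$, of degree $k-1$, has coefficients $O(\xi)$. Taylor's formula now gives $y^{(j)}\ge-C\xi$ on $I$, and so $N^{(j)}\ge-C\xi$ there, for $1\le j\le k$.

By (P2), applied to $2(x+2)^k$, there is a fixed network $N_*$ with $N_*^{(j)}\ge1$ on $I$ for $1\le j\le k$. The network $N+C\xi N_*$ has all the required properties. ∎

**Proof of Proposition 1.** Put $t_i=-\frac12+i/n$ for $0\le i\le n$. Suppose that there are $k$-monotone $N_i\in V$ with $\|f_{t_i}-N_i\|\le\xi$. Fix a nonnegative $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$. Since $f_{t_i}^{(k)}$ is the unit mass at $t_i$, integration by parts gives
$$\int\chi N_i^{(k)}\ge1-C\xi,\qquad\int\chi(x)(x-t_i)^2N_i^{(k)}(x)\,dx\le C\xi.$$
So the mass of $\chi N_i^{(k)}$ outside $\{|x-t_i|<1/(2n)\}$ is at most $4Cn^2\xi$. If $\xi\le c_kn^{-2}$ with $c_k$ small, the matrix
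$$\Big(\int_{|x-t_j|<1/(2n)}\chi N_i^{(k)}\Big)_{0\le i,j\le n}$$
is strictly diagonally dominant. Then $N_0,\dots,N_n$ are linearly independent, a contradiction. ∎

**Proof of Proposition 2.** The listed activations are smooth and nonpolynomial, so (P2) holds. For (P1), use a first difference of Sigmoid or Tanh, and a second difference of the others.

For rational functions, (P2) is trivial. Degrees are subadditive under sums and invariant under affine changes of variable, so it remains to prove Lemma 1. Let $\|\theta\|=1$. Under $x=\tan(\phi/2)$, the function $(1+x^2)^{k+3}\theta(x)$ becomes smooth and periodic in $\phi$. For each fixed $L$, its Fourier sum $S_m$ of degree $m$ has $C^k$ error $O(m^{-L})$, uniformly in $\theta$. The rational function
$$(1+x^2)^{-k-3}S_m(2\arctan x)$$
has degree $O(m)$ and no real poles. It approximates $\theta$ and its first $k$ derivatives within $Cm^{-L}(1+|x|)^{-k-3}$. Choosing $L\ge1/\delta$ gives Lemma 1. ∎
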